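# Every Ranking Occurs in Fixed-Order Hierarchical Federated Learning: Joint Asymptotic Rates of the Four Topologies with Exact Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-tier Hierarchical Federated Learning (HFL) runs each tier either in parallel (star) or in sequence (ring). Zhou, Li & Lyu bounded the errors of the four resulting topologies and used the bounds to rank them. We determine which four rates can occur *together on one problem*. We assume exact gradients, full participation, constant learning rates, at least three groups of at least three clients, and at least two local steps. The number of rounds $R$ tends to infinity. We obtain three results.

1. With a fixed order, non-convex clients and positive heterogeneity at both tiers, the four optimally tuned $R^{-2/3}$ terms can be prescribed independently, from zero up to a constant fraction of the known upper bounds. Any subset of the topologies can be held to those bounds while the others converge as $O(R^{-4/5})$.
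2. With a fixed order, a strongly convex global objective and Lipschitz Hessians, the four constants that govern small learning rates satisfy weighted quadrilateral inequalities. Up to scale they satisfy nothing else, and all 24 rankings still occur.
3. If the orders are instead reshuffled in every round, Ring-Ring's constant is the smallest or second smallest on every such strongly convex problem.

## 1 Introduction

HFL places group servers between the clients and the global model. Choosing a star or a ring at each tier gives four topologies, named with the top tier first: Star-Star, Star-Ring, Ring-Star and Ring-Ring. Zhou, Li & Lyu (henceforth ZLL) prove a non-convex upper bound for each. They conclude that the top tier matters most, that a ring is generally the better top tier, and that the group structure decides between the two hybrids.

These conclusions compare four upper bounds. Even matching worst-case lower bounds would not justify them on a given problem, because each topology could have its worst case on a different problem.

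**Literature Review.** Star and ring hierarchies appear in Lee et al. (2020), and Wang et al. (2022) analyze Star-Star. For single-tier methods, convex lower bounds are known for parallel training (Woodworth et al., 2020; Glasgow et al., 2022; Patel et al., 2026) and for sequential training (Li & Lyu, 2025). Koloskova et al. (2024) sharpen the non-convex upper bounds for sequential gradient steps. Each of these bounds concerns one method at a time.

The closest work on individual problems is Mangold et al. (2025), who compute the first-order bias of FedAvg. Gürbüzbalaban et al. (2021) study the order-dependent error of incremental methods and its cancellation under reshuffling. Our Lemma 1 is a two-tier version of such expansions, which also underlie Smith et al. (2021) and Dandi et al. (2022).

We borrow two further ideas. The first is that second-order effects move iterates slowly along a set of minimizers (Blanc et al., 2020; Li et al., 2022; Gu et al., 2023); see also Ma & Obuchi (2026) on solution selection by FedAvg. The second is to use separate coordinates for separate ranges of learning rates (Woodworth et al., 2020). To our knowledge, the joint set of rates of the four topologies has not been studied.

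**Research Question.**

*Which quadruples of convergence rates can one problem produce, when each topology uses its own best learning rate?*

**Analytical Challenges.**

- An example must slow one topology at every learning rate while leaving another fast.
- The four second-order drifts satisfy an exact linear identity at every point, so they cannot be chosen independently at a single minimizer.
- The example must respect global smoothness and heterogeneity bounds while losing only a constant factor against ZLL's rates.

**Contributions.** In the setting of the abstract, we associate with each topology a *drift constant* $\theta_T$. When positive, it is proportional to the number of rounds needed for high accuracy. Table 1 summarizes the possible quadruples.

*(1) ZLL's fixed-order heterogeneity bounds are simultaneously and independently tight.* We make the four topologies drift to four different points of a line of minimizers, and then prescribe the error at each point separately.

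*(2) Strong convexity leaves only the quadrilateral inequalities.* They give a sharp, problem-by-problem form of top-tier dominance.

*(3) Reshuffling gives a ranking guarantee.* Under strong convexity, it rules out every ranking in which Ring-Ring is third or fourth.

**Table 1:** Possible drift constants, with exact gradients, Lipschitz Hessians, $G,M\ge3$, $K\ge2$ and $\delta,\zeta>0$. Notation is in Section 2.

| Order | Global objective | Drift constants | Result |
|---|---|---|---|
| Fixed | Any | $\theta_T\lesssim L\Delta_T$ for each $T$ | ZLL |
| Fixed | Convex, one flat direction | Every quadruple with $0\le\theta_T\le L\Delta_T/100$ occurs | Theorem 1 |
| Fixed | Strongly convex | Up to scale, exactly those for which $\theta_{SS},\theta_{SR},G\theta_{RS},G\theta_{RR}$ are the sides of a quadrilateral | Theorem 2 |
| Reshuffled | Strongly convex | $\theta_{RR}\le\frac{2}{M(K-1)}\times$ median of the other three | Theorem 3 |

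## 2 Convergence Theory

### 2.1 Setup

There are $G\ge3$ groups of $M\ge3$ clients. The objective is
$$F=\frac1G\sum_{g=1}^G F_g,\qquad F_g=\frac1M\sum_{m=1}^M F_{g,m},$$
and the initial gap is $A=F(\mathbf x^{(0)})-\inf F>0$.

A client takes $K\ge2$ exact gradient steps with learning rate $\eta$. A *star* gives all its members the same input and averages their outputs. A *ring* passes the model through its members in order. A group applies a star or ring of its clients $P\ge1$ times in succession. A global round applies a star or ring of the groups and maps $\mathbf x^{(r)}$ to $\mathbf x^{(r+1)}$.

Write $T=(X,Y)$ for the topology with top tier $X$ and lower tier $Y$. Its effective learning rate, denoted $\tilde\eta$ by ZLL, is $\tau=\eta D_T$.

| $T$ | $SS$ | $SR$ | $RS$ | $RR$ |
|---|---|---|---|---|
| $D_T$ | $PK$ | $PMK$ | $GPK$ | $GPMK$ |
| $t_T$ | $1$ | $1$ | $1/G$ | $1/G$ |

Under *fixed order*, rings follow the indices. Under *reshuffling*, the order of the groups and the order within each group are drawn uniformly and independently in every global round.

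We use ZLL's error measure, and define the drift constant whenever the limit exists:
$$E_T(\tau,R)=\frac1R\sum_{r=0}^{R-1}\mathbb E\|\nabla F(\mathbf x^{(r)})\|^2,\qquad 
\theta_T=\lim_{\tau\to0}\frac1\tau\Big(\limsup_{R\to\infty}E_T(\tau,R)\Big)^{1/2}.$$

### 2.2 Assumptions

**Assumption 1** (Smoothness). *Each $\nabla F_{g,m}$ is $L$-Lipschitz, and $F$ is bounded below.*

**Assumption 2** (Heterogeneity). *At every point and for every $g$,*
$$\frac1G\sum_{g'}\|\nabla F_{g'}-\nabla F\|^2\le\delta^2,\qquad \frac1M\sum_m\|\nabla F_{g,m}-\nabla F_g\|^2\le\zeta^2 .$$

**Assumption 3** (Regularity). *Each $F_{g,m}$ has a Lipschitz Hessian.*

A problem satisfying Assumptions 1–2 belongs to ZLL's class for every noise bound. Put $\Delta_T=\delta+t_T\zeta/P$. With exact gradients and fixed order, ZLL's Theorem 1 gives
$$E_T(\tau,R)\lesssim\frac{A}{\tau R}+L^2\tau^2\Delta_T^2 \tag{1}$$
whenever $L\tau$ is below an absolute constant. Here $\lesssim$ hides absolute constants. Hence $\theta_T\lesssim L\Delta_T$, and the tuned error is $\lesssim LA/R+(LA\Delta_T/R)^{2/3}$. We use (1) only for comparison.

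### 2.3 Convergence Analysis

The rates below take the following form as $R\to\infty$, with the problem held fixed:
$$\inf_\tau E_T(\tau,R)=\begin{cases}(1+o(1))\,3\left(\dfrac{A\theta_T}{2R}\right)^{2/3},&\theta_T>0,\\[2mm] O(R^{-4/5}),&\theta_T=0.\end{cases}\tag{2}$$

**Theorem 1** (Independent rates). *Fix $L,A,\delta,\zeta>0$ and use fixed order. There are a convex function $F$ on $\mathbb R^4$ and a starting point with gap $A$, depending only on $L$ and $A$, with the following property. For any four numbers*
$$0\le\theta_T\le L\Delta_T/100,$$
*there are $C^\infty$ clients, possibly non-convex, that have global objective $F$, satisfy Assumptions 1–3, and have these drift constants. For every $T$, (2) holds with the infimum over all $\tau>0$.*

With (1), this determines the set of possible quadruples up to an absolute factor in each coordinate.

**Theorem 2** (Quadrilateral law). *Use fixed order.*

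*(i) Suppose Assumptions 1–3 hold and $F$ is strongly convex. Then the drift constants exist, and (2) holds with the infimum over $0<\tau\le\tau_1$, for every sufficiently small $\tau_1$. Moreover,*
$$\text{each of }\ \theta_{SS},\ \theta_{SR},\ G\theta_{RS},\ G\theta_{RR}\ \text{ is at most the sum of the other three.}\tag{3}$$

*(ii) Conversely, let four nonnegative numbers $\theta_T$ satisfy (3), and fix $L,A,\delta,\zeta>0$. For every sufficiently small $\lambda>0$, there are strongly convex clients on $\mathbb R^4$, satisfying Assumptions 1–3 with gap $A$, whose drift constants are $\lambda\theta_T$. For these constants, (2) holds with the infimum over all $\tau>0$.*

The quadruple $(1,1,1,1)$ satisfies (3) strictly. Perturbing it gives all 24 strict rankings.

**Theorem 3** (Reshuffling). *Suppose Assumptions 1–3 hold, $F$ is strongly convex, and the orders are reshuffled. Then the drift constants exist. The first line of (2) holds with the infimum over $0<\tau\le\tau_1$, for every sufficiently small $\tau_1$. Moreover,*
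$$\theta_{RR}\le\frac{2}{M(K-1)}\operatorname{median}(\theta_{SS},\theta_{SR},\theta_{RS}).\tag{4}$$
*For $\delta,\zeta>0$, there is such a problem with $\theta_{SR}=0<\theta_{RR}$ on which the median is at most $M(K-1)\theta_{RR}$.*

Thus Ring-Ring need not be first, and the factor in (4) is sharp to within 2.

**Corollary 1** (Limits of topology selection). *In the setting of Theorem 1, consider any randomized rule that selects a topology from $F$, $\mathbf x^{(0)}$ and $(L,A,\delta,\zeta,G,M,P,K)$. On some problem, with probability at least $3/4$, it selects a topology $T$ with tuned error of order $(LA\Delta_T/R)^{2/3}$, while another topology achieves $O(R^{-4/5})$.*

*Proof.* Some topology is selected with probability at most $1/4$. Give it drift constant zero, and give each other topology $L\Delta_T/100$. ∎

The independence persists for the best global iterate if the problem may depend on $R$.

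**Corollary 2** (Best iterate). *In the setting of Theorem 1, let $0<\theta_T\le L\Delta_T/100$ for all $T$. For every sufficiently large $R$, there is a problem on $\mathbb R^8$, satisfying Assumptions 1–2 with convex $F$ and gap $A$, such that for all four topologies*
$$\frac1{400}\Big(\frac{A\theta_T}{R}\Big)^{2/3}\le\inf_{\tau>0}\min_{r<R}\|\nabla F(\mathbf x^{(r)})\|^2\le3\Big(\frac{A\theta_T}{R}\Big)^{2/3}.$$

### 2.4 Key Implications

**The Heterogeneity Terms Cannot Be Improved.** Take $\theta_T=L\Delta_T/100$ for every $T$. One four-dimensional problem then matches all four of ZLL's tuned noiseless bounds as $R\to\infty$. Its global objective is convex and its clients are $C^\infty$.

**A Sharp Form of Top-Tier Dominance.** Under Theorem 2, a topology with a ring on top has drift constant at most $1+2/G$ times the largest of the other three. With a star on top, the factor is $2G+1$. Both are attained, by multiples of $(1,1,1+2/G,1)$ and $(2G+1,1,1,1)$.

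**One Flat Direction Removes This Guarantee.** In Theorem 1, Ring-Ring alone can have error of order $(LA\delta/R)^{2/3}$ while the other three achieve $O(R^{-4/5})$. This holds however small $\zeta>0$ is. The lower tier can therefore switch the whole inter-group error term on or off.

**Group Structure Does Not Decide Between the Hybrids.** Under fixed order and for every $G,M\ge3$, either hybrid can beat the other by a factor that grows polynomially in $R$.

## 3 Conclusion

With exact gradients and fixed order, ZLL's four bounds are, up to absolute factors, the only restrictions on the four drift constants in their class. Strong convexity and Lipschitz Hessians add the quadrilateral law, and reshuffling then places Ring-Ring in the top two.

The results are asymptotic, and the number of rounds needed to see them depends on the problem and can be large. We do not address the stochastic terms in ZLL's bounds, partial participation, decaying learning rates, or reshuffling without strong convexity.

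# Appendix

Constants in $O(\cdot)$ may depend on the problem, but never on $\tau$, $r$ or $R$.

## A Common Lemmas

### A.1 The Per-Round Recursion

For matrices $H_1,\dots,H_n$ and vectors $a_1,\dots,a_n$ with mean $\bar a$, define
$$\mathrm{Star}_n(H,a)=\frac1{2n}\sum_jH_j(a_j-\bar a),\qquad 
\mathrm{Ring}_n(H,a)=\frac1{2n^2}\sum_{j,k}\operatorname{sgn}(j-k)H_ja_k .$$
For arrays indexed by clients, let $\bar H$ and $\bar a$ now denote the lists of group means. For $T=(X,Y)$, define the bilinear map
$$W_T(H,a)=X_G(\bar H,\bar a)+\frac{t_T}{PG}\sum_gY_M(H_{g,\cdot},a_{g,\cdot})-\frac1{2D_TGM}\sum_{g,m}H_{g,m}a_{g,m}.\tag{5}$$
The first term does not depend on $Y$. The other two equal $t_T$ times a quantity that does not depend on $X$. Therefore
$$W_{SS}-W_{SR}=G\,(W_{RS}-W_{RR}).\tag{6}$$

**Lemma 1.** *Under Assumptions 1 and 3, let $H_{g,m}=\nabla^2F_{g,m}(\mathbf x)$ and $a_{g,m}=\nabla F_{g,m}(\mathbf x)$. Uniformly on bounded sets, a fixed-order round maps $\mathbf x$ to*
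$$\mathbf x-\tau\nabla F(\mathbf x)+\tau^2\Big(\tfrac12\nabla^2F(\mathbf x)\nabla F(\mathbf x)+W_T(H,a)\Big)+O(\tau^3).$$
*The coefficient of $\tau^2$ is Lipschitz on bounded sets.*

*Proof.* Say that a family of maps $\Psi^t$ has *type* $(f,B)$ if $B$ is locally Lipschitz and, uniformly on bounded sets,
$$\Psi^t=\mathrm{id}-t\nabla f+t^2\big(\tfrac12\nabla^2f\,\nabla f+B\big)+O(t^3).$$
One gradient step has type $(f,-\frac12\nabla^2f\,\nabla f)$.

Take $n$ families of types $(f_j,B_j)$. Write $H_j=\nabla^2f_j$ and $a_j=\nabla f_j$, and let $\bar f,\bar B$ be the means. Their average has type
$$(\bar f,\ \bar B+\mathrm{Star}_n(H,a)).$$
If instead they are composed in order, each with parameter $t/n$, Taylor's formula gives the second-order coefficient
$$\frac1{n^2}\Big[\sum_j\big(\tfrac12H_ja_j+B_j\big)+\sum_{j>k}H_ja_k\Big].$$
Subtracting $\frac12\nabla^2\bar f\,\nabla\bar f=\frac1{2n^2}\sum_{j,k}H_ja_k$ shows that the composition has type
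$$(\bar f,\ \bar B/n+\mathrm{Ring}_n(H,a)).$$
In particular, composing $n$ identical maps divides $B$ by $n$. Applying these rules to the $K$ steps, $M$ clients, $P$ group rounds and $G$ groups gives (5). ∎

Under reshuffling, Lemma 1 applies to each of the finitely many relabelings of the clients.

### A.2 Tuning the Learning Rate

Let $q\in\{3/2,2\}$. Say that a topology *settles at $\theta$ with exponent $q$* if there is a constant $C$ such that, for all small $\tau$:

- **(a)** the iterates surely stay in a bounded set independent of $\tau$, and $\|\nabla F(\mathbf x^{(r)})\|\le C(\exp(-\tau r/C)+\tau)$;
- **(b)** $\mathbb E\big(\|\nabla F(\mathbf x^{(r)})\|-\theta\tau\big)^2\le C\tau^{2q}$ for all $r\ge N_\tau:=\lceil C\tau^{-2}\log(1/\tau)\rceil$.

**Lemma 2.** *Suppose Assumptions 1 and 3 hold, $A>0$, and $F-\inf F\le C'\|\nabla F\|^2$ for some $C'$. If $T$ settles at $\theta$ with exponent $q$, then $\theta_T=\theta$. For every sufficiently small $\tau_1$, the first line of (2) holds with the infimum over $(0,\tau_1]$. The second line holds if $q=2$.*

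*Proof.* Write $\ell_r=\|\nabla F(\mathbf x^{(r)})\|$ and $N=N_\tau$. By Lemma 1, a round moves the iterate by $-\tau\nabla F+O(\tau^2)$. Smoothness and the boundedness of $\ell_r$ give
$$F(\mathbf x^{(r)})-F(\mathbf x^{(r+1)})=\tau\ell_r^2+O(\tau^2\ell_r+\tau^4).$$
By (a), $\sum_{r<N}\ell_r=O(\tau^{-1}\log(1/\tau))$ and $F(\mathbf x^{(N)})-\inf F=O(\tau^2)$. Summing yields
$$\tau\sum_{r<N}\ell_r^2=A+O(\tau\log(1/\tau)).$$
Combine this with (b) and $N\tau^2=O(\log(1/\tau))$. For $R\ge N$,
$$E_T(\tau,R)=\frac{A+O(\tau\log(1/\tau))}{\tau R}+\big(\theta\tau+O(\tau^q)\big)^2.\tag{7}$$
This proves $\theta_T=\theta$. If $\theta=0$ and $q=2$, the choice $\tau=R^{-1/5}$ gives $O(R^{-4/5})$.

Now let $\theta>0$, and consider first $R<N_\tau$. Since $\ell_0>0$ and $|\ell_{r+1}-\ell_r|=O(\tau)$, we have $E_T=\Omega(\min\{1,1/(\tau R)\})$. Also $R<N_\tau$ forces $\tau=O(R^{-2/5})$. Hence $E_T=\Omega(R^{-3/5})$ in this case.

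If $R\ge N_\tau$ and $\tau\le\tau_1$ with $\tau_1$ small, (7) is at least half of $A/(\tau R)+\theta^2\tau^2$. So error $O(R^{-2/3})$ requires $\tau=\Theta(R^{-1/3})$. In that range $R\ge N_\tau$ holds, and (7) equals $(1+o(1))(A/(\tau R)+\theta^2\tau^2)$. The minimum of $A/(\tau R)+\theta^2\tau^2$ is $3(A\theta/(2R))^{2/3}$. ∎

### A.3 Strongly Convex Objectives

**Lemma 3.** *Suppose Assumptions 1 and 3 hold and $F$ is $\mu$-strongly convex. Let $b_T$ be $W_T(H,a)$ evaluated at the minimizer, averaged over the orders in the case of reshuffling. Then $T$ settles at $\|b_T\|$, with $q=2$ under fixed order and $q=3/2$ under reshuffling.*

*Proof.* Translate the minimizer to $0$. Let $b^{(r)}$ be the value of $W_T$ there for the order used in round $r$. On the ball of radius $\|\mathbf x^{(0)}\|+1$, Lemma 1 gives
$$\mathbf x^{(r+1)}=\mathbf x^{(r)}-\tau\nabla F(\mathbf x^{(r)})+\tau^2b^{(r)}+O(\tau^2\|\mathbf x^{(r)}\|+\tau^3).$$
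For $\tau\le1/L$, we have $\|\mathbf x-\tau\nabla F(\mathbf x)\|\le(1-\mu\tau)\|\mathbf x\|$. For small $\tau$, induction therefore gives
$$\|\mathbf x^{(r)}\|\le\exp(-\mu\tau r/2)\|\mathbf x^{(0)}\|+O(\tau).$$
The iterates remain in the ball, and (a) follows.

Let $r_0=\lceil2\log(1/\tau)/(\mu\tau)\rceil$ and $H_*=\nabla^2F(0)$. For $r\ge r_0$, we have $\mathbf x^{(r)}=O(\tau)$ and $\nabla F(\mathbf x^{(r)})=H_*\mathbf x^{(r)}+O(\tau^2)$. Thus $e_r=H_*\mathbf x^{(r)}-\tau b_T$ satisfies
$$e_{r+1}=(I-\tau H_*)e_r+\tau^2H_*(b^{(r)}-b_T)+O(\tau^3).$$
Unroll this from $r_0$ to any $r\ge2r_0$, using $\|I-\tau H_*\|\le1-\mu\tau$. The initial value and the remainders contribute $O(\tau^2)$. The middle terms vanish under fixed order. Under reshuffling they are independent, bounded and centered, so their weighted sum has second moment $O(\tau^4/\tau)=O(\tau^3)$. This proves (b). ∎

## B Building Blocks

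### B.1 Client Patterns

For $n\ge3$ and $1\le j\le n$, let
$$c^{(n)}_j=\cos\frac{(2j-1)\pi}{n},\qquad s^{(n)}_j=\sin\frac{(2j-1)\pi}{n}.$$
Define four scalar arrays on the clients:
$$p^1_{g,m}=c^{(G)}_g,\qquad p^2_{g,m}=s^{(G)}_g,\qquad p^3_{g,m}=c^{(M)}_m,\qquad p^4_{g,m}=s^{(M)}_m .$$
Let $\mathcal P$ be their span; every array in $\mathcal P$ has mean zero. For $\delta,\zeta>0$, put
$$\alpha=\delta p^1+\zeta p^3,\qquad \mathcal H=\{z\in\mathbb R^4:z_{SS}-z_{SR}=G(z_{RS}-z_{RR})\}.$$
The inter-group and intra-group variances of $\alpha$ are $\delta^2/2$ and $\zeta^2/2$.

**Lemma 4.**

*(i) $W_T(\mathbf 1,p^1)=W_T(\mathbf 1,p^3)=0$, where $\mathbf 1$ is the all-ones array.*

*(ii) For every $z\in\mathcal H$, some $\beta\in\mathcal P$ satisfies $W_T(\beta,\alpha)=z_T$ for all $T$.*

*(iii) For each $T$, some $\beta^T\in\mathcal P$ has entries in $[-2,2]$ and satisfies $W_T(\beta^T,\alpha)\ge\Delta_T/21$.*

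*Proof.* Drop the superscript $n$. The vectors $\mathbf 1,c,s$ are orthogonal, and $\|c\|^2=\|s\|^2=n/2$. The partial sums
$$\sum_{k\le j}c_k=\frac{\sin(2\pi j/n)}{2\sin(\pi/n)}$$
give $\sum_k\operatorname{sgn}(j-k)c_k=\cot(\pi/n)\,s_j$. Consequently,
$$\mathrm{Star}_n(c,c)=\tfrac14,\qquad \mathrm{Ring}_n(s,c)=\kappa_n:=\frac{\cot(\pi/n)}{4n}\ge\kappa_3>\frac1{21}.$$
Here we used that $x\cot x$ decreases on $(0,\pi/2)$. The values $\mathrm{Star}_n(s,c)$ and $\mathrm{Ring}_n(c,c)$ vanish, and both forms vanish at $(\mathbf 1,c)$ and $(\mathbf 1,\mathbf 1)$.

Substitute into (5). In its middle term, the contribution of $p^3$ or $p^4$ against $p^1$ vanishes because $\sum_gc^{(G)}_g=0$. We obtain (i) and, with brackets denoting indicators,
$$\begin{aligned}
W_T(p^1,\alpha)&=\frac\delta4\Big([X=\mathrm{Star}]-\frac1{D_T}\Big),&
W_T(p^2,\alpha)&=\delta\kappa_G\,[X=\mathrm{Ring}],\\
W_T(p^3,\alpha)&=\frac\zeta4\Big(\frac{t_T}P[Y=\mathrm{Star}]-\frac1{D_T}\Big),&
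W_T(p^4,\alpha)&=\zeta\kappa_M\frac{t_T}P[Y=\mathrm{Ring}].
\end{aligned}$$

As vectors indexed by $T$, all four lie in $\mathcal H$ by (6). The second and fourth are nonzero multiples of $(0,0,1,1)$ and $(0,1,0,1/G)$. The first has a nonzero $SS$ entry, since $PK\ge2$. These three are independent and so span $\mathcal H$, proving (ii).

For (iii), take $p^1$ if $X$ is a star and $p^2$ otherwise; this contributes at least $\delta/21$. Add $p^3$ if $Y$ is a star and $p^4$ otherwise. Since $K\ge2$, this contributes at least $t_T\zeta/(21P)$. ∎

### B.2 Excluding Large Learning Rates

Define $h$ by $h(0)=0$ and
$$h'(w)=\frac L3w+\nu(w),\qquad \nu(w)=\frac L6\big(\sqrt{1+w^2}-1\big).$$
Then $L/6<h''<L/2$, and $\nu(w)>0$ for $w\ne0$. The *guard block* has clients
$$F_{g,m}(v,w)=\frac L2v^2+h(w)+\frac\delta2c^{(G)}_gw$$
and starts at $(\sqrt{2A/L},0)$. It satisfies Assumptions 1 and 3 and has gap $A$. Its squared inter-group heterogeneity is $\delta^2/8$, and it has no intra-group heterogeneity.

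**Lemma 5.** *On the guard block with fixed order, every topology settles at $0$ with $q=2$. For each $\tau_1>0$, the gradient norms of all global iterates are bounded below by a positive constant, uniformly over $\tau\ge\tau_1$.*

*Proof.* The first claim follows from Lemmas 3 and 4(i).

The initial gradient is nonzero. A round multiplies $v$ by $(1-\eta L)^{D_T}$, so for $\eta\ge2/L$ the value $|v|$ never decreases.

Let $0<\eta\le2/L$. Each local step is increasing in $w$, so the round map $\Phi_\eta$ on this coordinate is increasing. We show that $\Phi_\eta(0)<0$.

All clients of group $g$ are identical. The group therefore performs $n\in\{PK,PMK\}$ successive steps
$$w\leftarrow\rho w-\tfrac{\eta\delta}2c^{(G)}_g-\eta\nu(w),\qquad \rho=1-\eta L/3\in(0,1).$$
Thus $\Phi_\eta(0)$ equals the output of the linear process with $\nu$ deleted, minus a positively weighted sum of the values of $\nu$ at the query points. This sum is positive, because $n\ge2$ and the second query of group 1 is $-\frac{\eta\delta}2\cos(\pi/G)\ne0$.

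With a star on top, the linear output is zero. With a ring on top and $Q=\rho^n$, it is a negative multiple of
$$\sum_{g=1}^GQ^{G-g}c^{(G)}_g=\operatorname{Re}\frac{e^{i\pi/G}(1-Q^G)}{1-Qe^{2\pi i/G}}=\frac{(1-Q^G)(1-Q)\cos(\pi/G)}{|1-Qe^{2\pi i/G}|^2}>0.$$
In both cases $\Phi_\eta(0)<0$. Monotonicity gives $w^{(r)}\le\Phi_\eta(0)$ for all $r\ge1$. By continuity, $\Phi_\eta(0)$ is bounded away from zero on $\tau_1/D_T\le\eta\le2/L$. Finally, $|h'(w)|\ge L|w|/6$. ∎

We combine blocks by adding their client objectives on disjoint coordinates. The blocks then evolve independently. Gaps and squared heterogeneities add, and the smoothness constant is the maximum. Adding the guard block preserves settling at $\theta$ with $q=2$. By Lemma 5, it also extends the infimum in Lemma 2 to all $\tau>0$.

## C Proof of Theorem 1

We construct a block in coordinates $(x,y)$, started at $(0,0)$, and add the guard block. Write $i=(g,m)$ and $\mu=L/4$. For a small $\varepsilon>0$, let
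$$F_i(x,y)=\frac\mu2x^2+\alpha_ix+\varepsilon\gamma_i(y)\sin x+\varepsilon^2\beta_i(y)\big(1-\cos(x/\varepsilon)\big),\tag{8}$$
where $\gamma,\beta:\mathbb R\to\mathcal P$ are smooth and compactly supported. The global objective of this block is $\mu x^2/2$.

At $(0,y)$,
$$\nabla F_i=\begin{pmatrix}\alpha_i+\varepsilon\gamma_i(y)\\0\end{pmatrix},\qquad
\nabla^2F_i=\begin{pmatrix}\mu+\beta_i(y)&\varepsilon\gamma_i'(y)\\\varepsilon\gamma_i'(y)&0\end{pmatrix}.$$
By bilinearity, the $\tau^2$ coefficient in Lemma 1 at this point is $(U_T(y),V_T(y))$, where
$$U_T=W_T(\mu\mathbf 1+\beta,\ \alpha+\varepsilon\gamma),\qquad V_T=\varepsilon W_T(\gamma',\ \alpha+\varepsilon\gamma).$$
The drift $V_T$ along the line of minimizers does not involve $\beta$. We can therefore choose the four destinations with $\gamma$, and afterwards choose the four errors with $\beta$.

### C.1 Choosing the Destinations

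Set
$$(y_{SS},y_{SR},y_{RS},y_{RR})=(G+2,\,2,\,1,\,0).$$
This vector and $(1,1,1,1)$ both lie in $\mathcal H$. By Lemma 4(ii), there are $\gamma^0,\gamma^1\in\mathcal P$ with $W_T(\gamma^0,\alpha)=1$ and $W_T(\gamma^1,\alpha)=y_T$ for all $T$.

On $J=[-4G,4G]$, put $\gamma(y)=y\gamma^1-\frac12y^2\gamma^0$. Extend it smoothly with compact support, independently of $\varepsilon$. On $J$,
$$V_T(y)=\varepsilon(y_T-y)+\varepsilon^2W_T(\gamma'(y),\gamma(y)).$$
For small $\varepsilon$, we have $-2\varepsilon\le V_T'\le-\varepsilon/2$ on $J$. Also $V_T$ has a unique zero $\hat y_T\in J$, and $|\hat y_T-y_T|\le1/4$.

### C.2 Choosing the Errors

Fix smooth functions $\chi_T:\mathbb R\to[0,1]$ that equal 1 on $|y-y_T|\le1/4$ and are supported in $|y-y_T|<1/2$. Their supports are disjoint. With $\beta^T$ from Lemma 4(iii), set
$$\beta(y)=\sum_Tk_T\chi_T(y)\beta^T,\qquad 
k_T=\frac{\theta_T-\varepsilon\mu W_T(\mathbf 1,\gamma(\hat y_T))}{W_T(\beta^T,\alpha)+\varepsilon W_T(\beta^T,\gamma(\hat y_T))}.$$
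Lemma 4(i) gives $U_T(\hat y_T)=\theta_T$. As $\varepsilon\to0$,
$$k_T\to\frac{\theta_T}{W_T(\beta^T,\alpha)}\in[0,\,0.21L].$$
For small $\varepsilon$, therefore, $|k_T|\le L/4$ and $|\beta_i(y)|\le L/2$. The derivatives of $\beta$ are bounded uniformly in $\varepsilon$.

### C.3 Checking the Assumptions

Differentiating (8) gives, uniformly on $\mathbb R^2$ and with constants independent of $\varepsilon$,
$$\nabla^2F_i=\begin{pmatrix}\mu+\beta_i(y)\cos(x/\varepsilon)&0\\0&0\end{pmatrix}+O(\varepsilon),\qquad 
\nabla F_i-\nabla F=\begin{pmatrix}\alpha_i\\0\end{pmatrix}+O(\varepsilon).$$
The Hessian norms are thus at most $3L/4+O(\varepsilon)$. Including the guard block, the squared heterogeneities are $5\delta^2/8+O(\varepsilon)$ and $\zeta^2/2+O(\varepsilon)$.

Fix $\varepsilon$ small enough that Assumptions 1–2 and all the preceding requirements hold. The third derivatives are bounded, so Assumption 3 holds as well.

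### C.4 The Dynamics

While $(x_r,y_r)\in[-1,1]\times J$, Lemma 1 gives
$$\begin{aligned}
x_{r+1}&=(1-\mu\tau)x_r+\tau^2U_T(y_r)+O(\tau^2|x_r|+\tau^3),\\
y_{r+1}&=y_r+\tau^2V_T(y_r)+O(\tau^2|x_r|+\tau^3).
\end{aligned}$$
Since $x_0=0$, the first recursion gives $|x_r|=O(\tau)$. The second, with the bounds on $V_T'$, gives
$$|y_{r+1}-\hat y_T|\le(1-\varepsilon\tau^2/2)\,|y_r-\hat y_T|+O(\tau^3).$$
Hence
$$|y_r-\hat y_T|\le\exp(-\varepsilon\tau^2r/2)\,|\hat y_T|+O(\tau).$$
In particular, $|y_r|\le2(G+9/4)+O(\tau)<4G$. By induction, the iterates never leave the rectangle when $\tau$ is small. This proves (a).

Let $r_0=\lceil2\log(1/\tau)/(\varepsilon\tau^2)\rceil$. For $r\ge r_0$, we have $y_r=\hat y_T+O(\tau)$ and so $U_T(y_r)=\theta_T+O(\tau)$. Then $e_r=\mu x_r-\tau\theta_T$ satisfies
$$e_{r+1}=(1-\mu\tau)e_r+O(\tau^3).$$
It follows that $e_r=O(\tau^2)$ for $r\ge2r_0$. The gradient norm of this block is $\mu|x_r|$, so (b) holds with $q=2$.

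After adding the guard block, the global objective is
$$F(v,w,x,y)=\frac L2v^2+h(w)+\frac L8x^2 .$$
It is convex, has gap $A$, and satisfies $F-\inf F\le(3/L)\|\nabla F\|^2$. Lemmas 2 and 5 complete the proof. ∎

### C.5 Proof of Corollary 2

Take the problem of Theorem 1 with gap $A/5$. For each $T$, let $\omega_T=(A\theta_T/R)^{1/3}$ and add one coordinate on which every client has the Huber function
$$f_T(\xi)=\begin{cases}L\xi^2/2,&|\xi|\le\omega_T/L,\\ \omega_T|\xi|-\omega_T^2/(2L),&\text{otherwise.}\end{cases}$$
Start this coordinate at $A/(5\omega_T)+\omega_T/(2L)$. For large $R$, its gap is $A/5$.

*Lower bound.* Fix $T$, and write $\omega=\omega_T$ and $\theta=\theta_T$. Choose $\tau_1$, independently of $R$, so that (b) gives gradient norm at least $\theta\tau/2$ whenever $\tau\le\tau_1$ and $r\ge N_\tau$. For large $R$, Lemma 5 handles $\tau\ge\tau_1$.

Let $\tau<\tau_1$. The coordinate of $f_T$ moves by $\tau\omega$ per round and keeps gradient $\omega$ as long as $r\tau\le A/(10\omega^2)$. If $\tau\le\omega/(10\theta)$, this covers every $r<R$. Otherwise, for large $R$,
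$$\tau N_\tau=O(\omega^{-1}\log(1/\omega))\le A/(10\omega^2).$$
Every remaining round then has $r\ge N_\tau$, and its gradient norm is at least $\theta\tau/2\ge\omega/20$.

*Upper bound.* Take $\tau=\omega/\theta$, so that $\tau R=A/\omega^2$. By (7), the original coordinates contribute $(6/5+o(1))\omega^2$ to $E_T$.

On any added coordinate with function $f$, gradient descent with $\eta\le1/L$ never increases $|f'|$, and each step decreases $f$ by at least $\eta|f'|^2/2$. Hence
$$\sum_{r\ge1}|f'(\xi^{(r)})|^2\le\frac{2A}{5\tau},$$
and the coordinate contributes at most $(2/5+o(1))\omega^2$ to $E_T$. The total is at most $(14/5+o(1))\omega^2\le3\omega^2$. The minimum over rounds is at most this average. ∎

## D Proof of Theorem 2

### D.1 Necessity

Lemmas 2 and 3 give (2) and $\theta_T=\|b_T\|$. By (6),
$$b_{SS}-b_{SR}-Gb_{RS}+Gb_{RR}=0.$$
The triangle inequality gives (3).

### D.2 Sufficiency

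Condition (3) says exactly that the intervals
$$\big[\,|\theta_{SS}-\theta_{SR}|,\ \theta_{SS}+\theta_{SR}\big]\quad\text{and}\quad\big[\,G|\theta_{RS}-\theta_{RR}|,\ G(\theta_{RS}+\theta_{RR})\big]$$
have a common point $d$. We can therefore choose $z_T\in\mathbb R^2$ with $\|z_T\|=\theta_T$ and
$$z_{SS}-z_{SR}=(d,0)=G(z_{RS}-z_{RR}).$$
For $k=1,2$, the $k$-th coordinates of these vectors form an element of $\mathcal H$. Lemma 4(ii) provides $\beta^{(k)}\in\mathcal P$ with $W_T(\beta^{(k)},\alpha)=z_{T,k}$ for all $T$. Consider the block
$$F_i(x_1,x_2)=\sum_{k=1}^2\Big[\frac L8x_k^2+\frac{\alpha_i}2x_k+2\lambda\beta^{(k)}_i(1-\cos x_k)\Big],$$
started at its global minimizer $0$. By Lemma 4(i), its vector $b_T$ equals $\lambda z_T$.

Add the guard block. For small $\lambda$, every client is strongly convex and $L$-smooth. The squared heterogeneities are $3\delta^2/8+O(\lambda)$ and $\zeta^2/4+O(\lambda)$, so Assumptions 1–3 hold. Lemmas 2, 3 and 5 give the claimed constants and rates. ∎

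## E Proof of Theorem 3

### E.1 The Ranking Bound

Lemmas 2 and 3 give the rate and $\theta_T=\|b_T\|$. Under a uniform order, each $\mathrm{Ring}_n$ term in (5) has mean zero. The other terms do not depend on the order.

At the minimizer, let
$$u=\mathrm{Star}_G(\bar H,\bar a),\qquad u'=\frac1G\sum_g\mathrm{Star}_M(H_{g,\cdot},a_{g,\cdot}).$$
The client gradients have mean zero there, so
$$z:=u+u'=\frac1{2GM}\sum_{g,m}H_{g,m}a_{g,m}.$$
Formula (5) becomes
$$b_{SS}=u+\frac{u'}P-\frac z{PK},\qquad b_{SR}=u-\frac z{PMK},\qquad b_{RS}=\frac{u'-z/K}{GP},\qquad b_{RR}=-\frac z{GPMK}.$$

Put $n=M(K-1)\ge3$. Substitution gives
$$\begin{aligned}
b_{SR}+GP\,b_{RS}&=-G(Pn-1)\,b_{RR},\\
b_{SS}+G(P-1)\,b_{RS}&=-GPn\,b_{RR},\\
P\,b_{SS}-(P-1)\,b_{SR}&=-G(Pn+P-1)\,b_{RR}.
\end{aligned}\tag{9}$$
Each line bounds $\theta_{RR}$ by a multiple of the larger drift constant in one pair of topologies. The three multiples are
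$$\frac{1+GP}{G(Pn-1)},\qquad\frac{1+G(P-1)}{GPn},\qquad\frac{2P-1}{G(Pn+P-1)}.$$
Each is at most $2/n$. For the first, use $1/G+P\le4P/3$ and $Pn-1\ge2Pn/3$. The smallest of the three pairwise maxima is the median, which proves (4).

### E.2 Sharpness

In one dimension, take
$$F_i(x)=\frac L8x^2+\alpha_ix+(k_1p^1_i+k_3p^3_i)(1-\cos x),$$
started away from $0$. Assumptions 1–3 hold for small $k_1,k_3$, and $u=k_1\delta/4$ and $u'=k_3\zeta/4$.

Choose $k_1,k_3$ so that $z\ne0$ and $u=z/(PMK)$. Then $\theta_{SR}=0<\theta_{RR}$. The first line of (9) gives $\theta_{RS}=(n-1/P)\theta_{RR}$. The median is therefore at most $n\theta_{RR}$. ∎
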